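\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[textheight=9in,textwidth=5.8in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Optimal Worker Orderings \& Local Steps:\\ The Communication Complexity of\\ Sequential Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
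In sequential federated learning, one model travels among $N$ heterogeneous workers, and the worker that holds it takes local gradient steps. The known bounds for two-level shuffling need order $\sqrt N\eps^{-3}$ visits to find an $\eps$-stationary point, however many local steps are taken. In this work, we determine what the best ordering can achieve. For non-convex objectives with Lipschitz Hessians and small $\eps$, the optimal cost is $\Theta(\sqrt N\eps^{-5/2})$ visits and $\Theta(\eps^{-3})$ exact gradient steps. One schedule attains both. It sweeps back and forth through a random permutation of the workers, switches at the zeros of Jacobi polynomials, and never inspects a gradient. Our lower bounds hold for every order, every number of local steps and all step sizes up to $1/L$, even when these are chosen with full knowledge of the objective. They match the upper bounds in every problem parameter, up to absolute constants. Thus local steps give a polynomial saving in communication without control variates, and no further smoothness improves the exponent. For strongly convex objectives, the optimal error after $R$ visits is $\widetilde\Theta(N^2/R^4)$.
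\end{abstract}

\section{Introduction}
Training a model on data held by $N$ workers amounts to solving
\begin{equation}
f^\star:=\inf_{x\in\R^d}\Big[f(x):=\frac1N\sum_{i=1}^Nf_i(x)\Big],
\end{equation}
where $f_i$ is the loss of worker $i$. A \textbf{sequential gradient method} keeps only the model and repeats the update
\begin{equation}\label{eq:seq}
x\gets x-\gamma_j\nabla f_{r_j}(x),\qquad r_j\in[N],\quad 0<\gamma_j\le 1/L,
\end{equation}
where $L$ is the smoothness constant and the gradient may be noisy. A \textbf{visit} is a maximal run of steps at one worker. The model is transmitted once per visit. So the number of visits $R$ measures communication, and the number of steps $S$ measures computation.

Mohtashami, Stich and Jaggi \cite{msj} bound the convergence of such methods through the largest prefix sum $\sigma_\star$ of the centered gradients. They also propose \textbf{two-level shuffling}, which visits the workers in random order and takes several local steps at each. With heterogeneity $\sigma$ and initial gap $F_0$, their theorem gives an $\eps$-stationary point after
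\begin{equation}\label{eq:old}
R=\cO\Big(\frac{NLF_0}{\eps^2}+\frac{\sqrt N L\sigma F_0}{\eps^3}\Big)
\end{equation}
visits. Additional local steps do not improve this bound. Their framework has no lower bound on convergence, so it leaves open how much communication a well-designed order really needs.

In this work, we answer that question. Suppose that the Hessians are $\rho$-Lipschitz and differ from their mean by at most $\delta$. For small $\eps$ and exact gradients, the optimal costs are
\begin{equation}\label{eq:answer}
R=\Theta\Big(\frac{\sqrt{N(\rho\sigma^2+L\delta\sigma)}\,F_0}{\eps^{5/2}}\Big),
\qquad
S=\Theta\Big(\frac{\delta\sigma F_0}{\eps^3}\Big).
\end{equation}
The gain does not come from smaller prefix sums. Our iterates stray as far as those of two-level shuffling, but the order makes them return much more accurately at the end of an epoch.

Our main results are the following:
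\begin{itemize}[leftmargin=12pt,nosep]
\item A gradient-free schedule, \textbf{moment-balanced shuffling}, that attains both costs in \eqref{eq:answer}. Its guarantee is dimension-free and allows a noisy oracle.
\item Matching lower bounds for every run of \eqref{eq:seq} and every weighted average of its iterates. They also show that the leading term of \eqref{eq:old} is optimal when Hessians need not be Lipschitz.
\item A separation between bounded and unbounded local work. With a bounded number of steps per visit, every order needs $\Omega(\eps^{-3})$ visits.
\end{itemize}

\section{Related Works}
Mishchenko et al.\ \cite{mkr} prove \eqref{eq:old} for random reshuffling with one step per visit. Li and Lyu obtain it for sequential federated learning \cite{ll23}, and prove lower bounds for random orders in the convex cases \cite{ll25}. Gradient-based orders \cite{msj,lu,grab} can reduce the factor $\sqrt N$ in low dimension, but their bounds keep the exponent $3$. For strongly convex problems, with one step per visit and a constant step size, Cha et al.\ \cite{cha} show that every sequence of permutations has error $\Omega(R^{-2})$. Li \cite{li26} gives sharp reshuffling rates under Lipschitz Hessians, which also contain this term. The corresponding questions for parallel local SGD are studied in \cite{wps,patel}.

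Reversing an order to cancel errors goes back to Strang splitting \cite{strang}. Rajput et al.\ \cite{flip} use it for quadratics, where their bound still contains $R^{-2}$. Nguyen et al.\ \cite{npk} use it to reduce the sensitivity of an epoch to its order. Closest to our upper bound, Shaw and Whalley \cite{sw} view shuffling as splitting and obtain a second-order bias by combining reversal with momentum. We use plain local steps, treat non-convex objectives, and obtain the optimal dependence on $N$. Gauss nodes are known to cancel the errors that are linear in a perturbation in splitting methods \cite{mcl,lr}. Our schedule extends that idea to $N$ workers through the classical Pad\'e approximants of the power function.

Splitting methods with positive coefficients have order at most two \cite{sheng,suzuki}. The cause is a quadratic drift that is also known in control theory \cite{blm}. These results concern the accuracy of an integrator. We use the same drift to bound the cost of reaching any stationary point. Our bound on $S$ uses the drift of finite steps toward low gradient variance, described by Smith et al.\ \cite{smith}.

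\section{Convergence of Moment-Balanced Shuffling}
\subsection{Setup}
Throughout, $N\ge2$, $f(x_0)-f^\star\le F_0$, and $L,\sigma>0$. Norms are Euclidean or operator norms. In formal statements and proofs, $\cO$, $\Theta$ and $\lesssim$ hide absolute constants only.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $f_i$ is twice continuously differentiable. There are $\rho\in(0,\infty]$ and $\delta\in[0,2L]$ such that, for all $i$ and $x\ne x'$,
\[
\norm{\nabla^2f_i(x)}\le L,\quad
\norm{\nabla^2f_i(x)-\nabla^2f_i(x')}\le\rho\norm{x-x'},\quad
\norm{\nabla^2f_i(x)-\nabla^2f(x)}\le\delta .
\]
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{a:het}
For all $x$, $\frac1N\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Oracle noise]\label{a:noise}
Each step uses $\nabla f_i(x)+\xi$. Given all earlier randomness, $\E\xi=0$ and $\E\norm\xi^2\le\zeta^2$.
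\end{assumption}

\begin{remark}\label{r:delta}
The value $\delta=2L$ is always valid, so the workers need not have similar Hessians. If $\norm{\nabla f_i-\nabla f}\le\sigma$ for each worker, we can also take $\delta\le3\sqrt{\rho\sigma}$. Indeed, Taylor's formula gives $t\norm{\nabla^2f_i-\nabla^2f}\le2\sigma+\rho t^2$ for every $t>0$.
\end{remark}

\subsection{The Schedule}
We measure time by the sum of the step sizes, and give each epoch length $H$. We divide $[0,H]$ into $N$ slots that polynomials of low degree cannot tell apart.

Fix an integer $k\ge1$. For $|t|<1$, let $p_t$ be the monic orthogonal polynomial of degree $k$ for the Jacobi weight $\big(\frac{1+s}{1-s}\big)^t$ on $(-1,1)$. Let $z_1(t)<\dots<z_k(t)$ be its zeros. Put
\[
\cS_t:=\bigcup_{a=1}^k[z_a(-t),z_a(t)]\quad(0\le t<1),\qquad \cS_1:=[-1,1].
\]
The \textbf{slot} $\cT_i$ is the image of $\cS_{i/N}\setminus\cS_{(i-1)/N}$ under $s\mapsto H(1+s)/2$. We ignore endpoints of intervals.

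\begin{lemma}\label{l:slots}
The slots $\cT_1,\dots,\cT_N$ partition $[0,H]$. Each is a union of at most $2k$ intervals and is invariant under $\tau\mapsto H-\tau$. For every polynomial $q$ of degree less than $2k$,
\[
\int_{\cT_i}q(\tau)\,d\tau=\frac1N\int_0^Hq(\tau)\,d\tau .
\]
\end{lemma}

The proof is in Appendix~\ref{app:slots}. From left to right, the slots appear in $k$ back-and-forth sweeps $N,\dots,1,\dots,N$. The case $k=1$ is Strang splitting. The case $k=2$ suffices for \eqref{eq:answer}, and there $z_{1,2}(t)=\frac12\big(t\mp\sqrt{(4-t^2)/3}\big)$.

\begin{algorithm}[H]
\caption{Moment-Balanced Shuffling}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Set $x\gets x_t$ and draw a uniform permutation $\pi$ of $[N]$.
\For{each interval $I$ of the partition, from left to right}
\State Send $x$ to worker $\pi(i)$, where $I\subseteq\cT_i$.
\State Take $\lfloor|I|/\gamma\rfloor$ local steps of size $\gamma$, and one shorter step for any time left in $I$.
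\EndFor
\State $x_{t+1}\gets x$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses $R\le2kNT$ visits and $S\le2kNT+HT/\gamma$ steps.

\subsection{Main Results}
\begin{theorem}\label{t:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold and let $HL\le1/10$. Define
\[
\cB:=\min\Big\{\frac{H^2\rho\sigma^2}{N},\frac{HL\sigma}{\sqrt N}\Big\}
+\frac{H^2L\delta\sigma}{N}+\frac{(HL)^{2k}\sigma}{\sqrt N}+\gamma\delta'\sigma,
\]
where $\delta':=\min\{L,\ \delta+HL^2+\gamma kNL/H\}$. For an absolute constant $C$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_t)}^2\le\frac{2F_0}{HT}+C(\cB^2+\gamma L\zeta^2).
\end{equation}
If also $\norm{\nabla f}^2\ge2\mu(f-f^\star)$ for some $0<\mu\le L$ (the P\L{} condition), then
\begin{equation}\label{eq:pl}
\E f(x_T)-f^\star\le(1-\mu H)^TF_0+\frac C\mu(\cB^2+\gamma L\zeta^2).
\end{equation}
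\end{theorem}

For a target accuracy $\eps$, write
\[
\bar\rho:=\min\{\rho,L^2/\eps\},\qquad\Lambda:=\bar\rho\sigma^2+L\delta\sigma .
\]
Below, ``sufficiently small'' refers to a threshold that depends on the problem parameters.

\begin{corollary}\label{c:upper}
Let $\eps^2\le LF_0$. There are parameters with $k=\cO(\log(2+\sigma/\eps))$ for which the left side of \eqref{eq:upper} is at most $\eps^2$ and
\[
R\lesssim R_0:=k\Big(\frac{NLF_0}{\eps^2}+\frac{\sqrt{N\Lambda}\,F_0}{\eps^{5/2}}\Big),
\qquad
S\lesssim R_0+\frac{L\sigma F_0}{\eps^3}+\frac{L\zeta^2F_0}{\eps^4}.
\]
For sufficiently small $\eps$ we can take $k=2$. If moreover $\rho<\infty$ and $\delta>0$, we can then replace $L\sigma$ by $\delta\sigma$ in the bound on $S$.

Under the P\L{} condition with $\rho<\infty$, a sufficiently small expected gap $\nu$ is reached with
\[
R\lesssim\frac{\sqrt{N(\rho\sigma^2+L\delta\sigma)}}{\mu^{5/4}\nu^{1/4}}\log\frac{2F_0}\nu .
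\]
\end{corollary}

Both proofs are in Appendix~\ref{app:upper}.

\subsection{Discussion}
\paragraph{Recovering the Earlier Bound}
For $\rho=\infty$ and $\eps\le\sigma$ we have $\Lambda=\Theta(L^2\sigma^2/\eps)$. Corollary~\ref{c:upper} then gives \eqref{eq:old}, up to the factor $k$. For fixed finite $\rho$, the squared gradient norm decays as $R^{-4/5}$ in place of $R^{-2/3}$. Under the P\L{} condition, the error decays as $N^2/R^4$ up to logarithms. Oracle noise increases $S$ but not $R$.

\paragraph{Where the Gain Comes From}
Within an epoch the iterate strays by about $H\sigma/\sqrt N$. A prefix-sum analysis charges $L$ times this distance as an error in the gradient. In our schedule, symmetry cancels the leading error. Equal moments cancel, to order $2k$, the errors that involve only the mean Hessian. The remaining Hessian terms gain a factor $N^{-1/2}$ from the random permutation. Reversal alone ($k=1$) would leave $N^{3/4}$ in place of $\sqrt N$ in our bound. Finally, local steps shrink the discretization error $\gamma\delta'\sigma$ at no cost in communication.

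\section{Limits of Choosing the Order}
\subsection{Lower Bounds}
A \textbf{run} is any finite sequence of updates \eqref{eq:seq} with exact gradients. Its workers and step sizes are arbitrary, and it need not use the workers equally often. A run \textbf{reaches} a point if that point is in the convex hull of its iterates.

\begin{theorem}\label{t:lower}
Let $\lambda:=\min\{L,\delta,\sqrt{\rho\sigma}\}$. There is an absolute constant $c>0$ such that each statement below holds for some instance in dimension at most $N+2$ that satisfies Assumptions~\ref{a:smooth} and~\ref{a:het}. In (a) and (b) the initial gap is at most $F_0$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item If $\eps\le c\bar\rho\min\{F_0/L,\ \sigma^2/(NL^2)\}$, every run that reaches a point with $\norm{\nabla f}\le\eps$ has
\[
R\ge c\sqrt{N\bar\rho}\,\sigma F_0\,\eps^{-5/2}.
\]
\item If $\eps\le c\lambda\min\{F_0/\sigma,\ \sigma/(NL)\}$, every run that reaches a point with $\norm{\nabla f}\le\eps$ has
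\[
R\ge c\sqrt{NL\lambda\sigma}\,F_0\,\eps^{-5/2}
\qquad\text{and}\qquad S\ge c\lambda\sigma F_0\,\eps^{-3}.
\]
\item If $\rho<\infty$, $L\ge400\mu$ and $\nu$ is sufficiently small, then all $f_i$ are $\mu$-strongly convex, the initial gap is $16\nu$, and every run that reaches a point with $f-f^\star\le\nu$ has
\[
R\ge c\sqrt{N\rho}\,\sigma\,\mu^{-5/4}\nu^{-1/4}.
\]
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:lower}. In each instance, one coordinate must cross intervals in which a potential can grow only while the other coordinates lie in a small ball. Any half of the workers push the iterate out of this ball in a common direction. Staying inside therefore takes frequent switches.

Combining Corollary~\ref{c:upper} with parts (a) and (b) gives our main conclusion. Its condition on $\delta$ is the one from Remark~\ref{r:delta}, and it implies $\lambda\ge\delta/3$.

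\begin{corollary}\label{c:tight}
Let $\zeta=0$, $\rho<\infty$ and $0<\delta\le3\sqrt{\rho\sigma}$, with unrestricted dimension. For sufficiently small $\eps$, the worst-case numbers of visits and steps needed to reach an $\eps$-stationary point are given by \eqref{eq:answer}. Algorithm~\ref{alg} with $k=2$ attains both at once.
\end{corollary}

\subsection{Consequences}
\paragraph{Local Steps Are Necessary}
If each visit has at most $K$ steps, part (b) gives $R\gtrsim\lambda\sigma F_0/(K\eps^3)$. With the other parameters fixed, optimal communication requires $K$ of order at least $(N\eps)^{-1/2}$. This is the average that Algorithm~\ref{alg} uses.

\paragraph{The Role of Smoothness}
For $\rho=\infty$, part (a) reads $R\gtrsim\sqrt NL\sigma F_0/\eps^3$. So plain two-level shuffling already has the optimal leading term in that class. For finite $\rho$, the instances in (a) and (b) have derivatives of each order $\ge2$ bounded uniformly in $\eps$. Bounds on higher derivatives therefore cannot improve the exponent $5/2$.

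\paragraph{Scope}
The lower bounds cover greedy and gradient-balancing orders, even if the gradients used to choose the order are free. They do not cover methods that carry extra state, such as momentum, control variates or an accumulated full gradient. Such methods can use less communication.

\section{Future Work}
We do not match the term $NLF_0/\eps^2$, which dominates at low accuracy. Our hard instances have dimension about $N$, and gradient-based orders may improve the factor $\sqrt N$ when $d\ll N$. It would also be useful to replace the noisy oracle by shuffling inside each worker, and to test the schedule experimentally.

\section{Conclusion}
We determined the communication and computation that sequential gradient methods need at high accuracy. Local steps and a moment-balanced order reduce the number of visits from $\eps^{-3}$ to $\eps^{-5/2}$ while keeping the optimal number of steps. In the worst case, no choice of order, local steps or step sizes up to $1/L$ improves on this by more than a constant.

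\appendix

\section{Proof of Lemma~\ref{l:slots}}\label{app:slots}
We use three classical facts from \cite{szego}. The zeros of an orthogonal polynomial are simple and lie inside the interval. Gauss quadrature weights are positive. The zeros for the weight $(1-s)^\alpha(1+s)^\beta$, with $\alpha,\beta>-1$, decrease in $\alpha$ and increase in $\beta$ (Theorem 6.21.1 there).

\begin{proof}
Write $W_t(s)=\big(\frac{1+s}{1-s}\big)^t$. For $0<|t|<1$ and $z\notin[-1,1]$, Cauchy's formula around the cut gives
\[
\phi_t(z):=\Big(\frac{z+1}{z-1}\Big)^t=1+\frac{\sin\pi t}\pi\int_{-1}^1\frac{W_t(s)}{z-s}\,ds .
\]
Hence, for a polynomial $p$,
\[
p(z)\phi_t(z)=\Big[p(z)+\frac{\sin\pi t}\pi\int_{-1}^1\frac{p(z)-p(s)}{z-s}W_t(s)\,ds\Big]
+\frac{\sin\pi t}\pi\int_{-1}^1\frac{p(s)W_t(s)}{z-s}\,ds .
\]
The bracket is a polynomial with the same leading term as $p$. The last term is $O(z^{-k-1})$ at infinity exactly when $p$ is $W_t$-orthogonal to all polynomials of degree less than $k$. So $p_t\phi_t=Q+O(z^{-k-1})$, with $Q$ monic of degree $k$. Multiplying by $\phi_{-t}=1/\phi_t$ gives $Q\phi_{-t}=p_t+O(z^{-k-1})$, and the same criterion shows $Q=p_{-t}$. Thus
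\begin{equation}\label{eq:pade}
p_{-t}(z)/p_t(z)=\phi_t(z)+O(z^{-2k-1}).
\end{equation}

Let $0<t<1$. The formula for the bracket gives $p_{-t}/p_t=1+\sum_ac_a/(z-z_a(t))$, where $c_a$ is $\frac{\sin\pi t}\pi$ times a Gauss weight. Since $c_a>0$, this function has a zero to the left of its first pole and between any two consecutive poles. Therefore
\[
z_1(-t)<z_1(t)<z_2(-t)<\dots<z_k(-t)<z_k(t),
\]
and $\cS_t$ consists of $k$ disjoint intervals. Each $z_a$ is increasing, so these intervals grow with $t$. This proves the partition property and the count of intervals. Symmetry follows from $W_{-t}(s)=W_t(-s)$.

Finally, taking logarithms in \eqref{eq:pade} gives
\[
\int_{\cS_t}\frac{ds}{z-s}=t\int_{-1}^1\frac{ds}{z-s}+O(z^{-2k-1}).
\]
Comparing coefficients yields $\int_{\cS_t}s^j\,ds=t\int_{-1}^1s^j\,ds$ for $j<2k$. This also holds for $t\in\{0,1\}$. Subtract the identities at $t=i/N$ and $t=(i-1)/N$.
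\end{proof}

\section{Proofs of Theorem~\ref{t:upper} and Corollary~\ref{c:upper}}\label{app:upper}
Write $\norm X_{L^p}=(\E\norm X^p)^{1/p}$. For a vector-valued function $\phi$ of the uniform permutation $\pi$, define
\[
[\phi]:=\frac{\norm\phi_{L^2}}{\sqrt N}+\max_{\theta\text{ a transposition}}\norm{\phi(\pi)-\phi(\pi\circ\theta)}_{L^2}.
\]
Part (ii) of the next lemma is a permutation analogue of the second-moment bounds for stable algorithms \cite{fv}.

\begin{lemma}\label{l:perm}
Let $C_1,\dots,C_N$ be deterministic matrices of norm at most $1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If vectors $e_i$ satisfy $\sum_ie_i=0$ and $\sum_i\norm{e_i}^2\le N\sigma^2$, then $\norm{\sum_iC_ie_{\pi(i)}}_{L^4}\le4\sqrt N\sigma$.
\item If matrices $E_i$ satisfy $\sum_iE_i=0$ and $\norm{E_i}\le\delta$, and $[\phi_i]\le b$ for all $i$, then $\norm{\sum_iC_iE_{\pi(i)}\phi_i(\pi)}_{L^2}\le4N\delta b$.
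\end{enumerate}
\end{lemma}

\begin{proof}
Read indices modulo $N$. Then $e_{\pi(i)}=\frac1N\sum_s(e_{\pi(i)}-e_{\pi(s-i)})$, and likewise for $E$. By Minkowski's inequality, it suffices to fix $s$ and bound the sums with these differences in place of $e_{\pi(i)}$ and $E_{\pi(i)}$. The involution $i\mapsto i':=s-i$ has at most $N/2$ pairs $\alpha=\{i,i'\}$, and its fixed points contribute zero.

(i) Condition on the unordered sets $\{\pi(i),\pi(i')\}$. Then $\sum_\alpha(C_i-C_{i'})(e_{\pi(i)}-e_{\pi(i')})$ is a sum of fixed vectors with independent uniform signs. Their squared norms add up to at most $8N\sigma^2$, so the fourth moment is at most $3(8N\sigma^2)^2$.

(ii) The sum is $\sum_\alpha X_\alpha$, where
\[
X_\alpha=C_iD_\alpha\phi_i-C_{i'}D_\alpha\phi_{i'},\qquad D_\alpha=E_{\pi(i)}-E_{\pi(i')}.
\]
Let $\theta_\alpha$ swap $i$ and $i'$, and let $\Pi_\alpha X(\pi)=\frac12(X(\pi)-X(\pi\circ\theta_\alpha))$. The $\Pi_\alpha$ are commuting orthogonal projections in $L^2$. The matrix $D_\alpha$ changes sign under $\theta_\alpha$ and is unchanged by $\theta_\beta$ for $\beta\ne\alpha$. Therefore
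\[
\norm{X_\alpha}_{L^2}\le4\delta\sqrt Nb,\qquad
\norm{X_\alpha-\Pi_\alpha X_\alpha}_{L^2}\le2\delta b,\qquad
\norm{\Pi_\beta X_\alpha}_{L^2}\le2\delta b .
\]
For $\alpha\ne\beta$, we get $\E\lin{\Pi_\alpha X_\alpha,\Pi_\beta X_\beta}=\E\lin{\Pi_\beta X_\alpha,\Pi_\alpha X_\beta}\le4\delta^2b^2$. Expanding the square gives $\norm{\sum_\alpha\Pi_\alpha X_\alpha}_{L^2}^2\le9N^2\delta^2b^2$. The terms $X_\alpha-\Pi_\alpha X_\alpha$ add at most $N\delta b$ to the norm.
\end{proof}

Now fix an epoch, condition on everything before it, and let $x$ be its starting point. Put
\[
g=\nabla f(x),\quad e_i=\nabla f_i(x)-g,\quad A_i=\nabla^2f_i(x),\quad A=\nabla^2f(x),\quad E_i=A_i-A .
\]
Let $r=r(\tau)$ be the active worker, so that $r(\tau)=\pi(i)$ on $\cT_i$. We describe the excursion caused by heterogeneity by the linear equation
\[
\dot w=-e_r-A_rw,\qquad w(0)=0 .
\]

\begin{lemma}\label{l:response}
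If $HL\le1/10$, then
\[
\sup_{\tau\le H}\norm{w(\tau)}_{L^4}\le\frac{8H\sigma}{\sqrt N},\qquad
\norm{w(H)}_{L^2}\lesssim H\Big(\frac{H^2L\delta\sigma}N+\frac{(HL)^{2k}\sigma}{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
Write $w=-P+\tilde w$, where $P(\tau)=\int_0^\tau e_r$ and $\tilde w(\tau)=-\int_0^\tau A_rw$. We have $P(\tau)=\sum_i|\cT_i\cap[0,\tau]|\,e_{\pi(i)}$, with coefficients in $[0,H/N]$. Lemma~\ref{l:perm}(i) gives $\norm P_{L^4}\le4H\sigma/\sqrt N$. The first claim follows from $\sup\norm w_{L^4}\le\sup\norm P_{L^4}+HL\sup\norm w_{L^4}$.

A transposition changes $P$ by at most $2H\sigma/N$ in $L^2$, so $[P]\le6H\sigma/N$. It changes $r(\tau)$ only on a fixed set of measure $2H/N$. Hence
\[
[\tilde w(\tau)]\le L\int_0^H[w]+\frac{4HL}N\sup\norm w_{L^2}\le5HL\sup\,[w].
\]
Since $5HL\le1/2$, we obtain $\sup[w]\le12H\sigma/N$ and $\sup[\tilde w]\le60H^2L\sigma/N$.

Let $C(\tau)=\exp(-(H-\tau)A)$. Variation of constants gives
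\[
w(H)=-\int_0^HCe_r+\int_0^HE_rP+\int_0^H(C-I)E_rP-\int_0^HCE_r\tilde w .
\]
We bound the four integrals in turn.

By Lemma~\ref{l:slots} and $\sum_ie_i=0$, the first is unchanged if we subtract from $C$ its Taylor polynomial of degree $2k-1$ at $\tau=H$. The remainder has norm at most $(HL)^{2k}$. By Lemma~\ref{l:perm}(i), this integral has $L^2$ norm at most $4H(HL)^{2k}\sigma/\sqrt N$.

The second is zero. Indeed, $r(H-\tau)=r(\tau)$ and $P(H)=0$, so $P(H-\tau)=-P(\tau)$.

For the last two, write $\int_0^H\psi$ as the average of $\frac HN\sum_i\psi(\tau_i)$ over uniform points $\tau_i\in\cT_i$. Apply Lemma~\ref{l:perm}(ii) for each choice of these points. Since $\norm{C-I}\le2HL$ and $\norm C\le2$, the two integrals together have $L^2$ norm at most
\[
4H\delta\big(2HL\sup[P]+2\sup[\tilde w]\big)\lesssim H^3L\delta\sigma/N.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:descent}
If $HL\le1/10$, the endpoint $x^+$ of the epoch satisfies
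\[
\E f(x^+)\le f(x)-\frac H2\norm g^2+CH(\cB^2+\gamma L\zeta^2).
\]
\end{lemma}

\begin{proof}
Let step $j$ start at time $\tau_j$ from the point $x^j$, with size $\gamma_j\le\gamma$, worker $r_j$ and noise $\xi_j$. The times and sizes are deterministic. Put $w_j=w(\tau_j)$ and $v_j=x^j-x-w_j$. Define
\begin{align*}
\omega_j&=\nabla f_{r_j}(x+w_j)-\nabla f_{r_j}(x)-A_{r_j}w_j,\\
\eta_j&=\nabla f_{r_j}(x^j)-\nabla f_{r_j}(x+w_j),\qquad
d_j=A_{r_j}\int_{\tau_j}^{\tau_{j+1}}(w-w_j)\,d\tau .
\end{align*}
Since $w_{j+1}-w_j=-\gamma_j(e_{r_j}+A_{r_j}w_j)-d_j$, we have
\begin{equation}\label{eq:v}
v_{j+1}=v_j-\gamma_j(g+\xi_j+\omega_j+\eta_j)+d_j,\qquad v_0=0 .
\end{equation}
Smoothness gives $\norm{\eta_j}\le L\norm{v_j}$ and $\norm{\omega_j}\le\min\{\rho\norm{w_j}^2/2,\,2L\norm{w_j}\}$. So $\norm{\omega_j}_{L^2}\lesssim\cB$ by Lemma~\ref{l:response}. Also $\norm{\dot w}_{L^2}\le2\sigma$, so $\norm{d_j}_{L^2}\le\gamma_j^2L\sigma$. The partial sums of $\gamma_j\xi_j$ have $L^2$ norm at most $\sqrt{\gamma H}\zeta$. Let $V=\max_j\norm{v_j}_{L^2}$. Summing \eqref{eq:v} and absorbing the term $HLV$ gives
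\begin{equation}\label{eq:V}
V\le2H\norm g+2\sqrt{\gamma H}\zeta+\cO(H\cB+H\gamma L\sigma).
\end{equation}

We need a finer bound on the full sum of the $d_j$. The equation for $w$ gives
\[
\big\|d_j+\tfrac12\gamma_j^2(A+E_{r_j})e_{r_j}\big\|_{L^2}\lesssim\gamma_j^2L^2H\sigma .
\]
Here $\norm{E_{r_j}e_{r_j}}_{L^2}\le\delta\sigma$. Since $\sum_j\gamma_je_{r_j}=0$, we also have $\sum_j\gamma_j^2e_{r_j}=\sum_j\gamma_j(\gamma_j-\gamma)e_{r_j}$. The last sum has at most $2kN$ nonzero terms, each of $L^2$ norm at most $\gamma^2\sigma$. Combining these estimates with the earlier bound on $d_j$ yields
\[
\Big\|\sum_jd_j\Big\|_{L^2}\lesssim H\gamma\delta'\sigma\le H\cB .
\]

Define $b$ by $x^+-x=-Hg-\sum_j\gamma_j\xi_j+Hb$. By \eqref{eq:v} and Lemma~\ref{l:response}, $\norm b_{L^2}\le LV+\cO(\cB)$. Using \eqref{eq:V} and $HL^2\le\delta'$, we get
\[
\E\norm b^2\le0.08\norm g^2+\cO(\cB^2+\gamma L\zeta^2).
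\]
Finally, the noise has mean zero and $f$ is $L$-smooth, so
\begin{align*}
\E f(x^+)-f(x)&\le-H\norm g^2+H\big(\tfrac14\norm g^2+\E\norm b^2\big)
+\tfrac{3L}2\big(H^2\norm g^2+\gamma H\zeta^2+H^2\E\norm b^2\big)\\
&\le-0.6H\norm g^2+1.15H\,\E\norm b^2+1.5H\gamma L\zeta^2 .
\end{align*}
Substituting the bound on $b$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Summing Lemma~\ref{l:descent} over the epochs gives \eqref{eq:upper}. Under the P\L{} condition, $\frac H2\norm g^2\ge\mu H(f(x)-f^\star)$, and unrolling the recursion gives \eqref{eq:pl}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:upper}]
For a small absolute constant $c$, take
\[
H=c\min\Big\{\frac1L,\sqrt{\frac{N\eps}\Lambda}\Big\},\qquad
\gamma=c\min\Big\{\frac\eps{L\sigma},\frac{\eps^2}{L\zeta^2}\Big\},\qquad
T=\Big\lceil\frac{4F_0}{H\eps^2}\Big\rceil .
\]
Let $k\ge1$ be the least integer with $(HL)^{2k}\sigma\le c\eps$. Each term of $\cB$ is then at most $c\eps$, so $C(\cB^2+\gamma L\zeta^2)\le\eps^2/2$. The counts follow from $R\le2kNT$ and $S\le2kNT+HT/\gamma$.

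As $\eps\to0$ we have $H^4/\eps\to0$, so $k=2$ suffices. If $\rho<\infty$ and $\delta>0$, replace $L\sigma$ by $\delta\sigma$ in $\gamma$. Then $H\to0$ and $\gamma/H\to0$, so eventually $\delta'\le2\delta$ and the same argument applies. In the P\L{} case, use \eqref{eq:pl} with $\eps^2=\mu\nu$ and $T=\lceil\log(2F_0/\nu)/(\mu H)\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}
In this appendix, $\gamma$ is the size of the step under discussion and $\Delta$ denotes the change in that step. Let $a_i\in\R^N$ be the $i$-th unit vector minus $\mathbf 1/N$. Then $\sum_ia_i=0$ and $1/2\le\norm{a_i}\le1$.

\subsection{Two Counting Lemmas}
\begin{lemma}\label{l:escape}
Suppose that every step at worker $i$ updates $y\in\R^N$ by $y^+=(1-\gamma\alpha)y+\gamma\varphi a_i$. Here $\gamma\le1/\Gamma$, $0\le\alpha\le\Gamma$ and $\varphi\ge\varphi_0>0$, and all three may vary between steps. Let $0<h\le\varphi_0/(3\Gamma\sqrt N)$, and call a step central if it starts with $\norm y\le h$. For every $\gamma_0>0$, a run with $R$ visits satisfies
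\[
\sum_{\text{central steps}}\min\{\gamma,\gamma_0\}\le\Big(1+\frac{3R}N\Big)\Big(\frac{6\sqrt Nh}{\varphi_0}+\gamma_0\Big).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor N/2\rfloor\ge N/3$. Cut the run into at most $1+3R/N$ stretches of at most $n$ visits each. For one stretch, choose a set $I$ of $n$ workers that contains all those used. Put $q=\lin{\mathbf 1_I,y}/\sqrt n$ and $s=\varphi_0/\sqrt{2N}$, so that $\Gamma h\le s/2$.

For $i\in I$ we have $\lin{\mathbf 1_I,a_i}=1-n/N\ge1/2$. Hence $q^+\ge(1-\gamma\alpha)q+\gamma s$ throughout the stretch. If $q>h$, then $q^+>h$. If $q\le h$, then $q^+\ge q+\gamma s/2$. Central steps start with $|q|\le h$. So the central steps of the stretch, other than the last, have total size at most $4h/s\le6\sqrt Nh/\varphi_0$. The last contributes at most $\gamma_0$.
\end{proof}

Each instance has a scalar coordinate $u$ and a potential $\Phi$. We call a closed interval $J$ a \textbf{gate} if the following hold:
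\begin{itemize}[nosep]
\item the run starts with $u$ to the left of $J$;
\item no step from the left of $J$ lands beyond the first quarter of $J$;
\item $|\Phi-u|\le|J|/8$ throughout the run.
\end{itemize}

\begin{lemma}\label{l:gate}
If a run gets to the right of disjoint gates of total length $W$, then $\sum(\Delta\Phi)_+\ge W/2$, where the sum is over the steps that start in one of these gates.
\end{lemma}

\begin{proof}
For each gate $J$, consider the steps after the last entry from the left that precedes the first exit to the right, up to that exit. They all start in $J$. Together they raise $u$ by at least $3|J|/4$, and hence $\Phi$ by at least $|J|/2$.
\end{proof}

For parts (a) and (b), fix a smooth function $G$ with $0\le G'\le1$, $G(t)=t$ for $t\le1$, and $G$ constant for $t\ge2$. Put
\begin{equation}\label{eq:slope}
U=\frac{F_0}{8\eps},\qquad g(u)=-2\eps U\,G(u/U).
\end{equation}
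Then $g'=-2\eps$ on $(-\infty,U]$, $g(0)=0$ and $g\ge-F_0/2$. In both parts the run starts at the origin.

\subsection{Parts (a) and (c)}
For $(u,y)\in\R\times\R^N$ and parameters $\varrho,\ell>0$, let
\[
f_i=g(u)+\Psi(u,y)+\frac L4\norm y^2-\sigma\lin{a_i,y},\qquad
\Psi=\varrho\ell^3\sin(u/\ell)\big(1-e^{-\norm y^2/\ell^2}\big).
\]
All workers have the same Hessian, and $\norm{\nabla f_i-\nabla f}\le\sigma$. For an absolute constant $C_0\ge2$, the second and third derivatives of $\Psi$ have norms at most $C_0\varrho\ell$ and $C_0\varrho$. Put $h=\sqrt{8\eps/\varrho}$. We will choose the parameters so that
\begin{equation}\label{eq:cond}
C_0\varrho\ell\le L/4,\qquad 3h\le\ell,\qquad h\le\sigma/(3L\sqrt N).
\end{equation}
Since $|\Psi|\le\varrho\ell\norm y^2$, we then have $f\ge g(u)$. Also $\nabla_yf=\alpha y$ for a scalar $\alpha\in[L/4,3L/4]$, so $y^+=(1-\gamma\alpha)y+\gamma\sigma a_i$. Starting from $y=0$, induction gives $\norm y\le4\sigma/L$ and $\norm{\Delta y}\le4\gamma\sigma$. Define
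\[
\Phi=u-\frac{4\eps}\sigma(\norm y-3h)_+,\qquad\text{so that}\qquad|\Phi-u|\le16\eps/L .
\]

Consider a step that starts where $\cos(u/\ell)\ge1/2$ and $-g'(u)\le2\eps$. From $1-e^{-t}\ge\frac12\min\{t,1\}$ we get
\[
\Delta u\le2\gamma\eps\big(1-\min\{\norm y,\ell\}^2/h^2\big).
\]
There are three cases.
\begin{itemize}[nosep]
\item If $\norm y>3h$, then $\Delta\Phi\le-16\gamma\eps+\frac{4\eps}\sigma\cdot4\gamma\sigma=0$.
\item If $h<\norm y\le3h$, then $\Delta\Phi\le\Delta u\le0$.
\item If $\norm y\le h$, then $\norm{y^+}\ge\gamma\sigma/2-h$, so $\Delta\Phi\le2\eps\min\{\gamma,8h/\sigma\}$.
\end{itemize}
Suppose the run passes gates of total length $W$ on which $\cos(u/\ell)\ge1/2$ and $-g'\le2\eps$. Apply Lemma~\ref{l:gate}, and Lemma~\ref{l:escape} with $\Gamma=L$, $\varphi_0=\sigma$ and $\gamma_0=8h/\sigma$. This gives
\begin{equation}\label{eq:count}
N+R\gtrsim\frac{W\sqrt N\sigma}{\eps h}.
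\end{equation}

\begin{proof}[Proof of (a)]
Take $g$ from \eqref{eq:slope}, $\varrho=c_1\bar\rho$ and $\ell=L/(4C_0\varrho)$. Here $c_1$ is a small absolute constant, and $c$ is then chosen small relative to $c_1$. Since $\bar\rho\eps\le L^2$, the hypothesis on $\eps$ gives
\[
\frac{h^2}{\ell^2}+\frac\eps{L\ell}\lesssim c_1,\qquad
\frac\ell U+\frac{NL^2h^2}{\sigma^2}\lesssim\frac c{c_1}.
\]
So \eqref{eq:cond} holds. The bounds $|g''|\lesssim\eps/U$ and $|g'''|\lesssim\eps/U^2$ give $|g''|\le L/4$ and $|g'''|\le\varrho$. Thus Assumption~\ref{a:smooth} holds. The initial gap is at most $F_0/2$.

Suppose that $u\le U$ and $\norm{\nabla f}\le\eps$. Then $\norm y\le4\eps/L$, so $|\partial_u\Psi|\le\varrho\norm y^2\le16c_1\eps<\eps$. This forces $|\partial_uf|>\eps$, a contradiction. Hence a successful run has an iterate with $u>U$.

Every step has $|\Delta u|\le(2\eps+\varrho\ell^2)/L\le\ell/2$, and $16\eps/L\le\ell/4$. So the intervals $[(2\pi j-1)\ell,(2\pi j+1)\ell]$ contained in $(0,U]$ are gates, and $\cos(u/\ell)\ge1/2$ on them. Their total length is $W\gtrsim U$. By \eqref{eq:cond}, the right side of \eqref{eq:count} is at least $3NWL/\eps\gtrsim NLF_0/\eps^2\ge N/c$. We can therefore absorb the term $N$, which leaves $R\gtrsim\sqrt{N\bar\rho}\,\sigma F_0\eps^{-5/2}$.
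\end{proof}

\begin{proof}[Proof of (c)]
Take $g(u)=\mu u^2$, $\varrho=\rho/C_0$ and $\ell=\mu/\rho$. Then $\norm{\nabla^2\Psi}\le\mu$, so each $f_i$ is $\mu$-strongly convex and Assumption~\ref{a:smooth} holds. Put $\eta=\sqrt{\nu/\mu}$ and $\eps=3\mu\eta$. For small $\nu$, both \eqref{eq:cond} and $6\eta\le\ell$ hold. We have $f\ge\mu u^2$ and $f^\star=0$. Start at $(-4\eta,0)$, where $f=16\nu$. A successful run has an iterate with $u\ge-\eta$.

Let $J=[-3\eta,-2\eta]$. On $J$ we have $\cos(u/\ell)\ge1/2$ and $-g'\le2\eps$. Also $16\eps/L\le\eta/8$. A step from $-\ell\le u<-3\eta$ has $\partial_u\Psi\ge0$, so $u^+\le\frac{199}{200}u<-\frac{11}4\eta$. A step from $u<-\ell$ has $u^+\le-\frac{199}{200}\ell+\varrho\ell^2/L\le-\ell/2\le-3\eta$. So $J$ is a gate, and \eqref{eq:count} gives
\[
N+R\gtrsim\sqrt{N\rho}\,\sigma\mu^{-5/4}\nu^{-1/4}.
\]
For small $\nu$, the term $N$ is absorbed.
\end{proof}

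\subsection{Part (b)}
\begin{proof}
We first build a normalized instance. Let $\Gamma\ge1$ and allow steps $\gamma\le1/\Gamma$. Assume that $N\Gamma\eps$ and $\eps/F_0$ are below a small absolute constant. Fix the following:
\begin{itemize}[nosep]
\item a smooth $4$-periodic function $\beta:\R\to[-2,0]$ with $\beta'=1$ on $[1,2]$;
\item a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$;
\item numbers $s_i$ with $\sum_is_i=0$ and $1/2\le|s_i|\le1$. Use pairs $\pm1$, and one triple $1,-\frac12,-\frac12$ if $N$ is odd.
\end{itemize}
For a small absolute constant $\kappa$, write
\[
m=e^{4\beta(u)},\qquad\psi_i=\kappa s_ie^{\beta(u)},\qquad\varphi=\kappa^2e^{-\beta(u)} .
\]
With $g$ from \eqref{eq:slope}, define on $\R\times\R\times\R^N$
\[
f_i(u,z,y)=g(u)+\frac{z^2}2+\frac\Gamma2\norm y^2
+\chi(z^2+\norm y^2)\Big[\frac{m-1}2z^2+\psi_iz-\varphi\lin{a_i,y}\Big].
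\]
Then $f\ge g(u)$, so the initial gap is at most $F_0$. An absolute constant $C_1\ge1$ bounds the second and third derivatives of $f_i-\frac\Gamma2\norm y^2$, and the first and second derivatives of $f_i-f$.

\emph{Reachable points.} Where $z^2+\norm y^2<1$, we have
\[
\Delta z=-\gamma(mz+\psi_i),\qquad\Delta y=-\gamma(\Gamma y-\varphi a_i).
\]
Since $\gamma m\le1$ and $\gamma\Gamma\le1$, induction gives $|z|\le e^6\kappa$ and $\norm y\le e^2\kappa^2/\Gamma$. For small $\kappa$, the run and its convex hull thus stay where $\chi=1$. Moreover, $\norm{\Delta y}\le2e^2\kappa^2\gamma$ and $|\Delta u|\le1/4$.

In this region, $\nabla f=(g'+2\beta'mz^2,\ mz,\ \Gamma y)$. If $u\le U$ and $\norm{\nabla f}\le\eps$, then $|z|\le e^8\eps$ and $|\partial_uf|\ge2\eps-\cO(\eps^2)>\eps$, a contradiction. So a successful run has an iterate with $u>U$.

\emph{Progress in a gate.} Let $\Phi=u-z^2/2+\norm y^2/2$, so that $|\Phi-u|\le1/8$. The intervals $[4j+1,4j+2]\subset(0,U]$ are gates, of total length $W\gtrsim F_0/\eps$. A step that starts in one of them has $\beta'=1$, and therefore
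\begin{align*}
\Delta u&=\gamma\big(2\eps-2mz^2-\psi_iz-\varphi\lin{a_i,y}\big)\\
&=\gamma\big(2\eps-mz^2-\Gamma\norm y^2\big)+z\,\Delta z-\lin{y,\Delta y}.
\end{align*}
It follows that
\[
\Delta\Phi=\gamma\big(2\eps-\Gamma\norm y^2\big)-\gamma mz^2-\tfrac12(\Delta z)^2+\tfrac12\norm{\Delta y}^2 .
\]
Using $\gamma m\le1$, we have
\[
\gamma mz^2+\tfrac12(\Delta z)^2\ge\gamma^2\big[(mz)^2+\tfrac12(mz+\psi_i)^2\big]\ge\frac{\gamma^2\psi_i^2}3\ge\frac{\gamma^2\kappa^2}{12e^4}.
\]
On the other hand, $\frac12\norm{\Delta y}^2\le2e^4\kappa^4\gamma^2$. For small $\kappa$, there is thus an absolute constant $c_2>0$ with
\begin{equation}\label{eq:progress}
\Delta\Phi\le\gamma\big(2\eps-c_2\gamma-\Gamma\norm y^2\big).
\end{equation}

\emph{Counting.} The right side of \eqref{eq:progress} is at most $\eps^2/c_2$. So Lemma~\ref{l:gate} gives $S\gtrsim F_0/\eps^3$.

Next put $h=\sqrt{2\eps/\Gamma}$, $\gamma_0=2\eps/c_2$ and $\varphi_0=\kappa^2$. Since $N\Gamma\eps$ is small, Lemma~\ref{l:escape} applies and $\gamma_0\lesssim h$. By \eqref{eq:progress}, a step in a gate raises $\Phi$ only if it is central, and then by at most $2\eps\min\{\gamma,\gamma_0\}$. The two lemmas give
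\[
N+R\gtrsim\frac{W\sqrt N}{\eps h}\gtrsim\frac{\sqrt{N\Gamma}\,F_0}{\eps^{5/2}} .
\]
The last expression is at least $NF_0/\eps^2$, so the term $N$ is absorbed.

\emph{Rescaling.} Return to the parameters of the theorem. Apply the construction with
\[
\Gamma=L/\lambda,\qquad\hat\eps=2C_1\eps/\sigma,\qquad\hat F_0=2C_1\lambda F_0/\sigma^2 .
\]
The hypothesis of (b) makes $N\Gamma\hat\eps$ and $\hat\eps/\hat F_0$ small. The functions $x\mapsto\frac{\sigma^2}{2C_1\lambda}f_i(\lambda x/\sigma)$ satisfy Assumptions~\ref{a:smooth} and~\ref{a:het}, because $\lambda\le L$, $\lambda\le\delta$ and $\lambda^2/\sigma\le\rho$. Their initial gap is at most $F_0$. A step of size at most $1/L$ corresponds to a normalized step of size at most $1/\Gamma$, and accuracy $\eps$ corresponds to $\hat\eps$. Hence
\[
S\gtrsim\frac{\hat F_0}{\hat\eps^3}\gtrsim\frac{\lambda\sigma F_0}{\eps^3},
\qquad
R\gtrsim\frac{\sqrt{N\Gamma}\,\hat F_0}{\hat\eps^{5/2}}\gtrsim\frac{\sqrt{NL\lambda\sigma}\,F_0}{\eps^{5/2}}.\qedhere
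\]
\end{proof}

\end{document}
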